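\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\fF}{\mathfrak F}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

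\title{The Equality Hierarchy of Geodesic Quantum $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geodesic quantum $f$-divergences $D_f^t$ of Capel and Costa Rico
join the standard ($t=0$) and maximal ($t=1$) divergences. For
invertible matrices, equality in their data-processing inequality is
known to mean Petz sufficiency at every $t<1$. We show that this
collapse is a property of finite von Neumann algebras, and that in
general there is a continuum of equality classes. The equality results
cover the relative entropies and the R\'enyi orders in
$(0,1)\cup(1,2)$, whenever the divergence is finite.

Our first main result determines the equality cases for $0<t<1$, for
arbitrary normal states $\rho,\sigma$ and channels on arbitrary von
Neumann algebras. Equality holds exactly when the Petz map of $\rho$
recovers the regular part of $\sigma$ in a Lebesgue decomposition of
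order $t$. Our second main result is that the equality classes are
nested. For faithful states on a $\sigma$-finite algebra they are
constant on $[0,1)$ if the algebra is finite, and strictly increasing
on $[0,1]$ otherwise. Our third main result is that the one-sided
$t$-quantum Markov chains increase strictly with $t$, already among
faithful states of two qubits and one bosonic mode. The thresholds come
from Hardy's uncertainty principle.

We also prove a dimension-free recovery bound for the geodesic relative
entropies with $0<t<1$, assuming that the sandwiched R\'enyi divergence
$\widetilde D_{1/(1-t)}(\sigma\Vert\rho)$ is finite. Its exponent and
its R\'enyi order are optimal, and no state-independent bound exists.
For invertible matrices we obtain a Petz remainder with explicit
constants.
\end{abstract}

\section{Introduction}

A statistic preserves a finite Kullback--Leibler divergence exactly
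when it is sufficient for the two distributions \cite{KL}. Petz proved
the quantum counterpart: a channel preserves a finite relative entropy
if and only if it can be reversed on the two states \cite{Petz,JP}. His
theorem holds on every von Neumann algebra. For partial traces it
identifies the states of zero conditional mutual information with the
quantum Markov chains (QMCs). The Belavkin--Staszewski (BS) relative
entropy behaves differently. Irreversible channels can saturate its
data-processing inequality (DPI) \cite{HM}, and its Markov chains form
a larger class \cite{BCCJ}.

Many additive and monotone relative entropies lie between these two.
Examples were constructed in \cite{MBV}, and Roy has described all of
them on invertible matrices \cite{Roy}. Capel and Costa Rico \cite{CC}
found a path that interpolates entire families of $f$-divergences. For
invertible density matrices it is
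\begin{equation}\label{eq:CC}
 D_f^t(\rho\Vert\sigma)
 =\big\langle\sigma^{1/2},f(\Gamma_t)\sigma^{1/2}\big\rangle_{\rm HS},
 \qquad
 \Gamma_t=L_{\rho^{1-t}}R_{\sigma^{-1/2}\rho^t\sigma^{-1/2}},
 \qquad 0\le t\le1 .
\end{equation}
They report having looked for a hierarchy of Markov conditions along
this path. They proved that invertible matrices have none: for the
logarithmic and the non-quadratic power generators, every $t<1$ has the
Petz equality class, and only $t=1$ has the BS class. Their Petz
recovery estimate has a nonconstructive exponent and constant. They ask
for computable constants, for a state-independent estimate, and for a
remainder given by a recovery channel that does not depend on the pair
\cite[Section~12.1, Problem~3]{CC}.

We show that the hierarchy exists and describe it. The divergence
$D_f^t$ depends only on a part $\sigma_t$ of $\sigma$, which decreases
with $t$, and equality means reversibility for that part. For faithful
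states on a finite algebra one always has $\sigma_t=\sigma$, which
explains the collapse. The same mechanism identifies the quantity that
must enter a recovery bound.

Several tools come from earlier work. Lebesgue decompositions are due
to Ando for operators \cite{Ando}, Simon for forms \cite{Simon}, and
Kosaki for states \cite{KosLeb}. Hiai and Kosaki \cite{HK} treat
noncommutative $L^p$-spaces and point out that absolute continuity
trivializes in finite algebras. On $\cB(\cH)$ our $\sigma_t$ is Ando's
absolutely continuous part of $\sigma$ with respect to $\rho^t$; what
is new there is its role in data processing. Defining divergences
through quadratic forms follows \cite{PW,Uhl,KosVar}. Jen\v cov\'a used
equality in complex interpolation to prove reversibility for sandwiched
R\'enyi divergences \cite{Jen}. Our quantitative argument combines the
resolvent splitting of \cite{CV} with the averaging of rotated Petz
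maps from \cite{JRSWW}. At $t=0$, such averages give state-independent
bounds \cite{JRSWW,FHSW}. Finally, the rank-deficient states used to
prove discontinuity in \cite[Section~10]{CC} are finite-dimensional
precursors of our examples, although they do not separate two positive
values of $t$.

\paragraph{Standing convention.}
States are normal, and nothing is assumed about algebras or supports
unless we say so. We write $\theta:=(1-t)/2$. A prime marks the output
of a channel $\Phi$: thus $\rho'=\Phi(\rho)$ and $\sigma'=\Phi(\sigma)$,
and any other primed object is built from $(\rho',\sigma')$ as the
unprimed one is built from $(\rho,\sigma)$.

\subsection{Main results}

Section~\ref{sec:div} extends \eqref{eq:CC} to normal states. In this
overview $f$ is $x\log x$, or $-x^\alpha$ with $0<\alpha<1$, or
$x^\alpha$ with $1<\alpha<2$, and $D^t:=D^t_{x\log x}$.

\medskip\noindent\textbf{Equality in data processing.}
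For $0<t\le1$ we define the \emph{regular part} $\sigma_t\le\sigma$ of
$\sigma$ with respect to $\rho$. On $\cB(\cH)$ it is
$\sigma^{1/2}q_t\sigma^{1/2}$, where $q_t$ projects onto the closure of
$\{v:\sigma^{1/2}v\in\ran\rho^{t/2}\}$. Let $\cP_{\rho,\Phi}$ be the
Petz map of the \emph{first} argument. If $0<t<1$ and
$D_f^t(\rho\Vert\sigma)<\infty$, Theorem~\ref{thm:equality} gives
\begin{equation}
 \boxed{\;
 D_f^t(\rho\Vert\sigma)=D_f^t(\Phi(\rho)\Vert\Phi(\sigma))
 \quad\Longleftrightarrow\quad
 \sigma_t=\cP_{\rho,\Phi}\big(\Phi(\sigma)_t\big).\;}
\end{equation}
The rigidity of these divergences for invertible matrices \cite{CC} is
a special case.

\medskip\noindent\textbf{The hierarchy.}
Let $\fF_t$ be the equality class at parameter $t$, with $\fF_0$ the
reversible class. Then $\fF_t\subseteq\fF_u$ for $t\le u$. For faithful
states on a $\sigma$-finite algebra $\M$, Theorem~\ref{thm:hierarchy}
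gives
\begin{equation}
 \boxed{\;\begin{aligned}
 \M\text{ finite:}&\quad \fF_t=\fF_0 &&\text{for all }0\le t<1,\\
 \M\text{ not finite:}&\quad \fF_t\subsetneq\fF_u
   &&\text{for all }0\le t<u\le1 .
 \end{aligned}\;}
\end{equation}

\medskip\noindent\textbf{Quantum Markov chains.}
Let $C$ be a uniform bit and $A$ a noisy record of it. Let $B$ be a
thermal mode at inverse temperature $\beta$, squeezed by $\pm r$
according to the bit. For every $t_c\in(0,1]$,
Theorem~\ref{thm:gauss} shows that this faithful state satisfies
\begin{equation}
 \boxed{\;I_t(A;C\mid B)=0\iff t\ge t_c,
 \qquad\text{when}\quad
 e^{4r}\tanh\tfrac{\beta}{2}\tanh\tfrac{t_c\beta}{2}=1.\;}
\end{equation}
Here $I_t$ is the one-sided $t$-conditional mutual information. On
separable spaces with $\dim B=\infty$ and $\dim C<\infty$, a
Baire-generic state has $I_t=0$ for every $t>0$
(Proposition~\ref{prop:generic}).

\medskip\noindent\textbf{Quantitative recovery.}
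Let $0<t<1$, let $\delta_t$ be the DPI deficit of $D^t$, and let $F$ be
the root fidelity. We give an explicit channel $\cR^t_{\rho,\Phi}$,
independent of $\sigma$, which recovers $\rho$ exactly. When the
divergences involved are finite, Theorem~\ref{thm:recovery} gives
\begin{equation}\label{eq:intro-recovery}
 \boxed{\;
 1-F\big(\sigma,\cR^t_{\rho,\Phi}(\Phi(\sigma))\big)
 \le C_t\Big(e^{\widetilde D_{1/(1-t)}(\sigma\Vert\rho)}\,
 \delta_t\Big)^{t},\;}
\end{equation}
where $C_t$ depends only on $t$, and $C_t\le6$ for $t\le\frac12$. The
exponent cannot be raised for any recovery channel independent of
$\sigma$, and the R\'enyi order cannot be lowered for any recovery
channel at all (Proposition~\ref{prop:sharp}). For invertible matrices,
Corollary~\ref{cor:petz} gives an explicit remainder for the ordinary
Petz map of $\sigma$.

\section{Preliminaries}

\subsection{States, channels, and the Petz map}

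We use Haagerup's spaces $L^p(\M)$. A reader interested only in
$\M=\cB(\cH)$ may take them to be the Schatten classes. Normal
functionals are identified with elements of $L^1(\M)$ through
$\omega(x)=\tr(\omega x)$. On $L^2(\M)$ we write
$\langle\xi,\eta\rangle=\tr(\xi^*\eta)$, and $\|\cdot\|$ is the Hilbert
space norm. We put $e:=\supp\rho$ and take powers of $\rho$ on its
support, so that $\rho^0=e$. We need the following standard facts
\cite{Terp,HiaiBook}.
\begin{enumerate}[label=(H\arabic*)]
\item The spaces $L^p(\M)$ lie in one $*$-algebra whose product is
continuous in measure, and norm convergence implies convergence in
measure. H\"older's inequality and cyclicity of $\tr$ hold, and
$eL^p(\M)e=L^p(e\M e)$.
\item The closed left $\M$-submodules of $L^2(\M)$ are the spaces
$L^2(\M)q$, with $q\in\M$ a projection.
\item Let $\rho$ be faithful. Then $\rho^a\M\rho^b$ is dense in
$L^p(\M)$ for $a,b\ge0$ with $a+b=1/p\in(0,1]$. The \emph{entire}
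elements, for which $z\mapsto\rho^zx\rho^{-z}$ is an entire $\M$-valued
function, are $\sigma$-weakly dense. For any $x\in\M$, the $L^2$-valued
map $z\mapsto\rho^zx\rho^{1/2-z}$ is continuous and bounded by
$\|x\|_\infty$ on $0\le\re z\le\frac12$, and holomorphic inside.
\item Let $\rho$ be faithful, $\tau\in L^1(\M)_+$ and
$0<a\le\frac12$. The relative modular operator satisfies
$\Delta_{\tau,\rho}^a(x\rho^{1/2})=\tau^ax\rho^{1/2-a}$, and
$\M\rho^{1/2}$ is a core for $\Delta_{\tau,\rho}^a$.
\end{enumerate}

A \emph{channel} $\Phi:L^1(\M)\to L^1(\N)$ is the predual of a normal
unital completely positive map $\Phi^*:\N\to\M$. It is
\emph{reversible} for $(\rho,\sigma)$ if some channel sends
$(\rho',\sigma')$ to $(\rho,\sigma)$. The \emph{Petz map}
$\cP_{\rho,\Phi}$ is the channel on $L^1(e'\N e')$ determined by
\begin{equation}\label{eq:petz}
 \cP_{\rho,\Phi}(\rho'^{1/2}y\rho'^{1/2})
 =\rho^{1/2}\Phi^*(y)\rho^{1/2},\qquad y\in\N;
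\end{equation}
see \cite{Petz,HiaiBook}. It sends $\rho'$ to $\rho$. We extend it to
all of $L^1(\N)$ by
$\omega\mapsto\cP_{\rho,\Phi}(e'\omega e')+\omega(1-e')\rho$.

\subsection{A strip of contractions}

The contractions below are classical \cite{Uhl}. What matters here is
that $\Phi$ and its Petz map belong to the same holomorphic family.

\begin{lemma}[Interpolating contractions]\label{lem:W}
There are contractions $W_z:e'L^2(\N)e'\to eL^2(\M)e$, strongly
continuous on $0\le\re z\le\frac12$ and holomorphic inside, such that
\begin{equation}\label{eq:W}
 W_z(\rho'^zy\rho'^{1/2-z})=\rho^z\Phi^*(y)\rho^{1/2-z},
 \qquad y\in\N .
\end{equation}
For $0<t<1$, $\zeta\in eL^2(\M)e$ and $\zeta'\in e'L^2(\N)e'$,
\begin{equation}\label{eq:two-maps}
 \Phi(\rho^\theta\zeta\rho^{t/2})
 =\rho'^\theta(W_\theta^*\zeta)\rho'^{t/2},
 \qquad
 \cP_{\rho,\Phi}(\rho'^\theta\zeta'\rho'^{t/2})
 =\rho^\theta(W_{t/2}\zeta')\rho^{t/2}.
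\end{equation}
\end{lemma}

\begin{proof}
The completely positive map $y\mapsto e\Phi^*(y)e$ vanishes at $1-e'$,
so it depends only on $e'ye'$. We may therefore assume that $\rho$ and
$\rho'$ are faithful. For entire $y$, put $y_z:=\rho'^{-z}y\rho'^z$ and
$G(z):=\rho^z\Phi^*(y_z)\rho^{1/2-z}$. By (H3), $G$ is bounded and
continuous on the strip and holomorphic inside. The Kadison--Schwarz
inequality gives $\|G(z)\|\le\|y_z\rho'^{1/2}\|$ for $\re z=0$, and
$\|G(z)\|\le\|\rho'^{1/2}y_z\|$ for $\re z=\frac12$. Both bounds equal
$\|y\rho'^{1/2}\|$. By the three-lines theorem,
$W_z(y\rho'^{1/2}):=G(z)$ extends to a contraction, and continuity and
holomorphy pass to uniform limits. Formula \eqref{eq:W} holds for
entire $y$, and then for all $y$ by $\sigma$-weak continuity.

The first identity in \eqref{eq:two-maps} follows by pairing with $y^*$
and using \eqref{eq:W} at $z=\theta$. For
$\zeta'=\rho'^{t/2}y\rho'^\theta$ the second identity is
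\eqref{eq:petz}, and these vectors are dense.
\end{proof}

We measure how well $W_z$ matches two vectors by
\begin{equation}
 E_z(\zeta,\zeta'):=\|\zeta\|^2+\|\zeta'\|^2
 -2\re\langle\zeta,W_z\zeta'\rangle .
\end{equation}
This is a quadratic form in $(\zeta,\zeta')$ and a harmonic function of
$z$. Since $W_z$ is a contraction,
\begin{equation}\label{eq:E}
 E_z(\zeta,\zeta')\ge
 \max\{\|\zeta-W_z\zeta'\|^2,\ \|\zeta'-W_z^*\zeta\|^2\}\ge0 .
\end{equation}

\section{Geodesic divergences of normal states}\label{sec:div}

\subsection{Definition and endpoints}

We call a generator \emph{admissible} if
\begin{equation}\label{eq:f}
 f(x)=f(0)+ax+\int_0^\infty
 \Big(\frac{x}{1+s}-\frac{x}{x+s}\Big)\,\mathrm d\mu_f(s),
\end{equation}
where $\mu_f$ is a positive measure of full support with
$\int(1+s)^{-2}\,\mathrm d\mu_f<\infty$. The three generators of the
overview are admissible. For $x\log x$ one has $f(0)=a=0$ and
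$\mathrm d\mu_f=\mathrm ds$.

\begin{definition}[Geodesic $f$-divergence]\label{def:div}
For a state $\rho$, $\sigma\in L^1(\M)_+$, $0<t\le1$ and $s>0$, let
\begin{equation}\label{eq:h}
 h_t(s;\rho,\sigma):=\inf_{x\in\M}
 \Big\{\|\rho^\theta(1-x)\rho^{t/2}\|^2+s\|x\sigma^{1/2}\|^2\Big\}.
\end{equation}
If $\sigma$ is a state and $f$ is admissible, let
\begin{equation}\label{eq:Df}
 D_f^t(\rho\Vert\sigma):=f(0)+a+\int_0^\infty
 \Big(\frac1{1+s}-\frac{h_t(s;\rho,\sigma)}{s}\Big)\,\mathrm d\mu_f(s).
\end{equation}
\end{definition}

Scalar choices of $x$ show that the integrand is nonnegative. The
function $h_t$ is non-decreasing in $\sigma$, and it is concave, hence
continuous, in $s$.

For invertible matrices,
$\|\rho^\theta x\rho^{t/2}\|^2
=\langle x\sigma^{1/2},\Gamma_t(x\sigma^{1/2})\rangle$. Therefore
$h_t(s)=\langle\sigma^{1/2},s\Gamma_t(\Gamma_t+s)^{-1}\sigma^{1/2}\rangle$,
and \eqref{eq:Df} agrees with \eqref{eq:CC}. At $t=1$, replacing $x$ by
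$ex$ shows that the left factor $\rho^0$ can be dropped from
\eqref{eq:h}. Then \eqref{eq:Df} is the maximal $f$-divergence, by its
integral expression in \cite[Theorem~4.2]{HiaiMax}. At $t=0$ we let
$D^0$ be Araki's relative entropy.

\subsection{Data processing}

Let $\cG_t\subseteq L^2(\M)\oplus L^2(\M)$ be the closure of
$\{(\rho^\theta x\rho^{t/2},x\sigma^{1/2}):x\in\M\}$. For the norm
$(\|\xi\|^2+s\|\eta\|^2)^{1/2}$, the number $h_t(s)$ is the squared
distance from $(\rho^{1/2},0)$ to $\cG_t$. We write the nearest point
as
\begin{equation}\label{eq:optimizer}
 (\rho^{1/2}-\zeta_s,\eta_s),\qquad\text{so that}\qquad
 h_t(s)=\|\zeta_s\|^2+s\|\eta_s\|^2,\quad \zeta_s\in eL^2(\M)e .
\end{equation}

\begin{proposition}[Data processing and approximation]\label{prop:dpi}
Let $0<t\le1$ and $s>0$.
\begin{enumerate}
\item Every channel satisfies
\begin{equation}\label{eq:remainder}
 h_t(s;\rho',\sigma')-h_t(s;\rho,\sigma)
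 \ge E_\theta(\zeta_s,\zeta_s')\ge0 .
\end{equation}
In particular, $D_f^t$ satisfies the DPI.
\item If $\rho\le L\sigma$, then
$h_t(s;\rho,\sigma)\ge h_t(s;\rho,\rho/L)=s/(L+s)$. In particular, all
$D_f^t$ are finite on such pairs of states.
\item Let $\M=\cB(\cH)$ and $t<1$. Then $h_t(s;\cdot,\cdot)$ is upper
semicontinuous in trace norm. If channels $\Lambda_n$ converge
pointwise to the identity, then
$D_f^t(\Lambda_n(\rho)\Vert\Lambda_n(\sigma))\to D_f^t(\rho\Vert\sigma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By the Kadison--Schwarz inequality,
$V(y\sigma'^{1/2}):=\Phi^*(y)\sigma^{1/2}$ defines a contraction. The
map $W_\theta\oplus V$ sends $\cG_t'$ into $\cG_t$, and
$W_\theta\rho'^{1/2}=\rho^{1/2}$. Hence
$(\rho^{1/2}-W_\theta\zeta_s',V\eta_s')\in\cG_t$, and Pythagoras'
theorem gives
\[
 \|W_\theta\zeta_s'\|^2+s\|V\eta_s'\|^2
 \ge h_t(s;\rho,\sigma)+\|W_\theta\zeta_s'-\zeta_s\|^2 .
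\]
Inserting $s\|V\eta_s'\|^2\le h_t(s;\rho',\sigma')-\|\zeta_s'\|^2$
proves \eqref{eq:remainder}.

(ii) Channels convert $(\rho,\rho/L)$ to the scalar pair $(1,1/L)$ and
back. By (i) the two pairs have the same $h_t$, which is $s/(L+s)$. The
integrand in \eqref{eq:Df} is then $O((1+s)^{-2})$.

(iii) For $0<a<1$, the map $\rho\mapsto\rho^a$ is continuous from
$L^1_+$ to $L^{1/a}$. Thus \eqref{eq:h} is an infimum of continuous
functions. Fatou's lemma makes $D_f^t$ lower semicontinuous, and the
DPI gives the opposite inequality along $\Lambda_n$.
\end{proof}

By (i), we may compress to any corner that contains both supports. By
(iii), for faithful states on a separable Hilbert space and $0<t<1$,
\eqref{eq:Df} is the limit of \eqref{eq:CC} along finite-dimensional
truncations.

\begin{definition}[Equality classes]
For $0<t\le1$, let $\fF_t$ be the class of triples
$(\rho,\sigma,\Phi)$, with $\rho,\sigma$ states, such that
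$h_t(s;\rho,\sigma)=h_t(s;\rho',\sigma')$ for all $s>0$. Let $\fF_0$ be
the class of triples for which $\Phi$ is reversible.
\end{definition}

Suppose that $f$ is admissible and $D_f^t(\rho\Vert\sigma)<\infty$.
Since $\mu_f$ has full support and $h_t$ is continuous,
\eqref{eq:remainder} shows that the DPI is saturated exactly when
$(\rho,\sigma,\Phi)\in\fF_t$. For $D^0$ the same statement is Petz's
theorem \cite{Petz,JP}.

\section{The Lebesgue decomposition of order $t$}

Throughout this section $\rho$ is a state, $\sigma\in L^1(\M)_+$ and
$0<t\le1$.

\begin{definition}[Regular part]
Let
\[
 \cD_t:=\{\eta\in L^2(\M):
 \eta\sigma^{1/2}\in\rho^\theta L^2(\M)\rho^{t/2}\},
\]
and let $L^2(\M)q_t$ be the closed left $\M$-module generated by
$\cD_t$. The \emph{regular part of order $t$} of $\sigma$ with respect
to $\rho$ is $\sigma_t:=\sigma^{1/2}q_t\sigma^{1/2}$.
\end{definition}

For the unweighted inner product, cyclicity of the trace gives
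\begin{equation}\label{eq:perp}
 \cG_t^\perp=\{(\zeta,-\eta):
 \rho^\theta\zeta\rho^{t/2}=\eta\sigma^{1/2}\}.
\end{equation}
Every $\chi\in L^2(\M)(1-q_t)$ is orthogonal to $\cD_t$, so
$(0,\chi)\in\cG_t$. In other words, there are $x_n\in\M$ with
\begin{equation}\label{eq:null}
 \rho^\theta x_n\rho^{t/2}\to0,\qquad x_n\sigma^{1/2}\to\chi
 \qquad\text{in }L^2(\M).
\end{equation}

\begin{proposition}[Properties of the regular part]\label{prop:regular}
Let $0<t\le u\le1$.
\begin{enumerate}
\item One has $\sigma_t=e\sigma_te$, and $\sigma^{1/2}q_t$ is the
orthogonal projection of $\sigma^{1/2}$ onto $\overline{\cD_t}$.
\item One has $\sigma_u\le\sigma_t\le\sigma$.
\item For all $s>0$, $h_u(s;\rho,\sigma_t)=h_u(s;\rho,\sigma)$.
\item As $s\downarrow0$,
$s^{-1}\rho^\theta\zeta_s\rho^{t/2}\to\sigma_t$ weakly in $L^1(\M)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Each $\eta\in\cD_t$ satisfies $\eta\sigma^{1/2}(1-e)=0$. Hence
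$q_t\sigma^{1/2}(1-e)=0$, which gives $\sigma_t=e\sigma_te$ and
$\sigma^{1/2}q_t\in eL^2(\M)q_t$.

Left multiplication by entire elements of $e\M e$ preserves $\cD_t$, so
$e\M e\,\cD_t\subseteq\overline{\cD_t}$. Also
$(1-e)\eta\sigma^{1/2}=0$ for $\eta\in\cD_t$, so
$e\M(1-e)\cD_t\subseteq\cD_t$. Together these give
\[
 eL^2(\M)q_t\subseteq\overline{\cD_t}\subseteq L^2(\M)q_t .
\]
Thus $\sigma^{1/2}q_t\in\overline{\cD_t}$ and
$\sigma^{1/2}(1-q_t)\perp\cD_t$.

(ii) Let $t<u$ and $\eta\in\cD_u$, say
$\eta\sigma^{1/2}=\rho^{(1-u)/2}\zeta\rho^{u/2}$. We apply
\eqref{eq:null} to $\chi=\eta(1-q_t)$. By (H1),
\[
 \rho^\theta x_n\sigma^{1/2}\eta^*
 =(\rho^\theta x_n\rho^{t/2})\,
 \rho^{(u-t)/2}\zeta^*\rho^{(1-u)/2}\longrightarrow0
 \qquad\text{in measure}.
\]
Therefore $\rho^\theta\eta(1-q_t)\eta^*=0$, and so $e\eta(1-q_t)=0$.
Moreover, $(1-e)\eta\in\cD_t$ because $(1-e)\eta\sigma^{1/2}=0$. Hence
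$\eta(1-q_t)=0$, which proves $q_u\le q_t$.

(iii) Given $x\in\M$, apply \eqref{eq:null} to
$\chi=x\sigma^{1/2}(1-q_t)$ and insert $x-x_n$ into \eqref{eq:h}. Since
$\|x\sigma^{1/2}q_t\|^2=\sigma_t(x^*x)$, this gives
$h_t(s;\rho,\sigma)\le h_t(s;\rho,\sigma_t)$. We use this inequality at
order $u$, together with (ii) and monotonicity in $\sigma$:
\[
 h_u(s;\rho,\sigma)\le h_u(s;\rho,\sigma_u)
 \le h_u(s;\rho,\sigma_t)\le h_u(s;\rho,\sigma).
\]

(iv) The nearest-point condition says that
$(\zeta_s,-s\eta_s)\in\cG_t^\perp$. By \eqref{eq:perp},
\[
 s^{-1}\rho^\theta\zeta_s\rho^{t/2}=\eta_s\sigma^{1/2},
 \qquad \eta_s\in\cD_t .
\]
Taking $x=1$ in \eqref{eq:h} gives $h_t(s)\le s\tr\sigma$. So $\eta_s$
is bounded and $\zeta_s\to0$. Since
$(\rho^{1/2},\sigma^{1/2})\in\cG_t$, we also have
$(\zeta_s,\sigma^{1/2}-\eta_s)\in\cG_t$. For every
$(\zeta,-\eta)\in\cG_t^\perp$ it follows that
\[
 \langle\eta,\sigma^{1/2}-\eta_s\rangle
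 =\langle\zeta,\zeta_s\rangle\longrightarrow0 .
\]
Hence $\eta_s$ converges weakly to the projection of $\sigma^{1/2}$
onto $\overline{\cD_t}$, which is $\sigma^{1/2}q_t$ by (i). Right
multiplication by $\sigma^{1/2}$ finishes the proof.
\end{proof}

The regular part is explicit in two cases.

\begin{proposition}[Finite algebras and $\cB(\cH)$]\label{prop:special}
\leavevmode
\begin{enumerate}
\item If $\M$ is finite and $\supp\sigma\le e$, then
$\sigma_t=\sigma$.
\item If $\M=\cB(\cH)$, then $q_t$ projects onto the closure of
$\cH_t:=\{v:\sigma^{1/2}v\in\ran\rho^{t/2}\}$. In particular,
$\sigma_t=0$ if and only if
$\ran\rho^{t/2}\cap\ran\sigma^{1/2}=\{0\}$.
\item If $\M=\cB(\cH)$ and $c\ge0$, then
$(c\rho+\sigma)_t=c\rho+\sigma_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The algebra $e\M e$ has a faithful normal tracial state. We realize
its $L^p$-spaces as affiliated operators, all of which are measurable
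for this trace. In particular, the inverse of $\rho$ on $e$ is
measurable. Apply \eqref{eq:null} to $\chi=\sigma^{1/2}(1-q_t)=e\chi$.
Then $ex_ne\to0$ in measure, and so
$\chi=\lim_n ex_ne\,\sigma^{1/2}=0$.

(ii) If $\eta\in\cD_t$, then $\ran\eta^*\subseteq\cH_t$. Conversely, if
$v\in\cH_t$ and $g$ is an eigenvector of $\rho$ with nonzero
eigenvalue, then $|g\rangle\langle v|\in\cD_t$.

(iii) We claim that, for all $v\in\cH$,
\begin{equation}\label{eq:variational}
 \langle v,\sigma_tv\rangle
 =\inf\Big\{\liminf_n\langle v-w_n,\sigma(v-w_n)\rangle:
 \rho^{t/2}w_n\to0\Big\}.
\end{equation}
For any such sequence and any $g\in\cH_t$, one has
$\langle g,\sigma^{1/2}(v-w_n)\rangle\to\langle g,\sigma^{1/2}v\rangle$.
So the infimum is at least $\|q_t\sigma^{1/2}v\|^2$. Conversely, taking
orthogonal complements as in \eqref{eq:perp} shows that
$(0,(1-q_t)\sigma^{1/2}v)$ lies in the closure of
$\{(\rho^{t/2}w,\sigma^{1/2}w):w\in\cH\}$. This proves
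\eqref{eq:variational}. Since $\rho^{t/2}w_n\to0$ implies
$\rho^{1/2}w_n\to0$, adding $c\rho$ to $\sigma$ adds
$c\langle v,\rho v\rangle$ to the right-hand side.
\end{proof}

\section{Equality and recovery conditions}

\subsection{Recovery of the regular part}

Recall that $\sigma_t'$ is the regular part of $\Phi(\sigma)$ with
respect to $\Phi(\rho)$.

\begin{theorem}[Equality in data processing]\label{thm:equality}
Let $\rho,\sigma$ be states, $\Phi$ a channel, and $0<t<1$. The
following are equivalent:
\begin{enumerate}
\item $(\rho,\sigma,\Phi)\in\fF_t$;
\item $\sigma_t=\cP_{\rho,\Phi}(\sigma_t')$;
\item $\Phi(\sigma_t)=\sigma_t'$, and $\Phi$ is reversible for
$(\rho,\sigma_t)$.
\end{enumerate}
If they hold, then $(\rho,\sigma,\Phi)\in\fF_u$ for every $u\in[t,1]$.
\end{theorem}

\begin{proof}
Assume (i) and fix $s>0$. The function
$z\mapsto E_z(\zeta_s,\zeta_s')$ is nonnegative and harmonic on
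$0<\re z<\frac12$. By \eqref{eq:remainder} it vanishes at the interior
point $z=\theta$. The minimum principle shows that it vanishes
identically, in particular at $z=t/2$. By \eqref{eq:E},
\[
 W_\theta^*\zeta_s=\zeta_s',\qquad W_{t/2}\zeta_s'=\zeta_s .
\]
Then \eqref{eq:two-maps} gives
\[
 \Phi(\rho^\theta\zeta_s\rho^{t/2})=\rho'^\theta\zeta_s'\rho'^{t/2},
 \qquad
 \cP_{\rho,\Phi}(\rho'^\theta\zeta_s'\rho'^{t/2})
 =\rho^\theta\zeta_s\rho^{t/2}.
\]
We divide by $s$ and let $s\downarrow0$. Bounded maps are weakly
continuous, so Proposition~\ref{prop:regular}(iv) yields
$\Phi(\sigma_t)=\sigma_t'$ and $\cP_{\rho,\Phi}(\sigma_t')=\sigma_t$.
This proves (ii) and (iii).

Conversely, each of (ii) and (iii) provides a channel that sends
$(\rho',\sigma_t')$ to $(\rho,\sigma_t)$. For $u\in[t,1]$, data
processing and Proposition~\ref{prop:regular}(iii) give
\[
 h_u(s;\rho,\sigma)=h_u(s;\rho,\sigma_t)
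 \ge h_u(s;\rho',\sigma_t')=h_u(s;\rho',\sigma')
 \ge h_u(s;\rho,\sigma).
\]
Hence $(\rho,\sigma,\Phi)\in\fF_u$.
\end{proof}

\begin{remark}[The BS endpoint]
At $t=1$ the point $\theta=0$ lies on the boundary of the strip, where
the minimum principle gives no information. This is why the BS class is
larger even for invertible matrices.
\end{remark}

\begin{remark}[When equality means sufficiency]\label{rem:collapse}
Suppose that $\sigma_t=\sigma$ or $\sigma_t'=\sigma'$. Comparing traces
in (ii) shows that one of these identities forces the other. In this
case equality at $0<t<1$ is equivalent to reversibility for
$(\rho,\sigma)$.
\end{remark}

\begin{remark}[Matrices with unequal supports]
In finite dimension $\ran\rho^{t/2}=\ran\rho$, so $\sigma_t$ does not
depend on $t>0$. It is the largest positive operator below $\sigma$
that is supported on $e$. Theorem~\ref{thm:equality} thus settles
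equality for unequal supports at $0<t<1$, a case not treated in
\cite{CC}.
\end{remark}

\subsection{The equality hierarchy}

\begin{example}[Prescribed thresholds]\label{ex:threshold}
On $\ell^2$ take $\omega=\sum_{k\ge1}2^{-k}\proj k$ and a unit vector
$v$. Let $\pi$ be the maximally mixed qubit state, and put
\[
 \rho=\pi\otimes\omega,\qquad
 \sigma=\tfrac12\rho+\tfrac12\proj0\otimes\proj v,\qquad
 \Phi=\Tr_{\mathbb C^2}.
\]
Both states are faithful, and $\rho\le2\sigma$. The traceless operators
$\sigma-\rho$ and $\sigma'-\rho'$ have one positive eigenvalue each.
Since $\omega$ is faithful,
\begin{equation}\label{eq:gap}
 \|\rho-\sigma\|_1=\lambda_{\max}(\proj v-\omega/2)
 >\lambda_{\max}(\proj v-\omega)=\|\rho'-\sigma'\|_1 .
\end{equation}
Hence $\Phi$ is not reversible.

We apply Proposition~\ref{prop:special}. If $v\in\ran\omega^{t/2}$,
then $\sigma_t=\sigma$, and for $t<1$ equality fails by
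Remark~\ref{rem:collapse}. If $v\notin\ran\omega^{t/2}$, then
$\sigma_t=\rho/2$ and $\sigma_t'=\rho'/2$. Both functions $h_t$ then
equal $s/(2+s)$, so equality holds.

The second case occurs exactly when $\sum_k2^{kt}|v_k|^2=\infty$. Thus
the set of $t$ with $(\rho,\sigma,\Phi)\in\fF_t$ is
\[
 \begin{cases}
 [t_0,1]&\text{if }|v_k|^2\propto2^{-kt_0},\quad 0<t_0\le1,\\
 (t_0,1]&\text{if }|v_k|^2\propto k^{-2}2^{-kt_0},\quad 0\le t_0<1 .
 \end{cases}
\]
\end{example}

\begin{theorem}[Collapse characterizes finite algebras]
\label{thm:hierarchy}
\leavevmode
\begin{enumerate}
\item $\fF_t\subseteq\fF_u$ for $0\le t\le u\le1$.
\item Suppose that $\supp\sigma\le\supp\rho$ and that the input or the
output algebra is finite. For $0<t<1$, the triple $(\rho,\sigma,\Phi)$
lies in $\fF_t$ if and only if it lies in $\fF_0$.
\item Let $\M$ be $\sigma$-finite and not finite. Let $I=[t_0,1]$ with
$0<t_0\le1$, or $I=(t_0,1]$ with $0\le t_0<1$. There are faithful
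states on $\M$ with $\rho\le2\sigma$, and a channel from $\M$ to
itself, such that $\{t:(\rho,\sigma,\Phi)\in\fF_t\}=I$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $t=0$, apply the DPI to $\Phi$ and to a channel that reverses
it. For $t>0$, use Theorem~\ref{thm:equality}.

(ii) The support condition passes to the outputs. Now combine
Proposition~\ref{prop:special}(i) with Remark~\ref{rem:collapse}.

(iii) The algebra $\M$ has a nonzero properly infinite central summand.
Hence $\M\cong(\M_1\bar\otimes\cB(\ell^2))\oplus\M_2$, where $\M_2$ may
be absent. We identify $\mathbb C^2\otimes\ell^2$ with $\ell^2$ and
take the triple of Example~\ref{ex:threshold} for $I$. With faithful
states $\varphi_j$ on $\M_j$, consider
\[
 \tfrac12(\varphi_1\otimes\rho)\oplus\tfrac12\varphi_2,\qquad
 \tfrac12(\varphi_1\otimes\sigma)\oplus\tfrac12\varphi_2,\qquad
 (\mathrm{id}\otimes\Phi)\oplus\mathrm{id}.
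\]
Tensoring with $\varphi_1$ is reversible, and the infimum \eqref{eq:h}
splits over direct sums. So at both input and output, $h_t(s)$ is
replaced by $\frac12h_t(s)+\frac12s/(1+s)$. The strict inequality
\eqref{eq:gap} also persists. The set of equality parameters is
therefore still $I$. If $\M_2$ is absent, we omit the second summands
and the factors $\frac12$.
\end{proof}

\section{Geodesic quantum Markov chains}

Let $\cH_A,\cH_B$ be separable, let $d:=\dim\cH_C<\infty$, and let
$\pi_C$ be maximally mixed. Following \cite{CC}, the one-sided
$t$-conditional mutual information is
\begin{equation}
 I_t(A;C\mid B):=D^t(\rho_{ABC}\Vert\rho_{AB}\otimes\pi_C)
 -D^t(\rho_{BC}\Vert\rho_B\otimes\pi_C).
\end{equation}
Twirling over the Weyl operators on $C$ gives
$\rho_{ABC}\le d^2\rho_{AB}\otimes\pi_C$, so both terms are finite. A
state is a \emph{$t$-QMC} if $I_t=0$, that is, if
$(\rho_{ABC},\rho_{AB}\otimes\pi_C,\Tr_A)\in\fF_t$. For $t>0$, every
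admissible generator gives the same class. The $0$-QMCs are the QMCs,
and the classes are nested by Theorem~\ref{thm:hierarchy}(i).

\subsection{A single mode realizes every threshold}

On $L^2(\mathbb R)$, let $H=\frac12(x^2-\partial_x^2)$, let
$\omega\propto e^{-\beta H}$, and let
$(U_r\psi)(x)=e^{r/2}\psi(e^rx)$. For $\beta,r>0$ consider the squeezed
thermal states
\[
 \omega_0:=U_r\omega U_r^*,\qquad \omega_1:=U_{-r}\omega U_{-r}^* .
\]
They are faithful, and the unitary Fourier transform exchanges them.

We use Hardy's theorem \cite{Hardy} in the following form. Suppose that
$|\psi(x)|\le Ce^{-ax^2/2}$ and $|\widehat\psi(k)|\le Ce^{-bk^2/2}$. If
$ab>1$, then $\psi=0$. If $ab=1$, then $\psi$ is a multiple of
$e^{-ax^2/2}$.

\begin{lemma}[Ranges of squeezed thermal states]\label{lem:hardy}
For $0<t\le1$, one has
$\ran\omega_0^{t/2}\cap\ran\omega_1^{1/2}=\{0\}$ if and only if
$e^{4r}\tanh\frac\beta2\tanh\frac{t\beta}2\ge1$. The same holds with
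$\omega_0$ and $\omega_1$ exchanged.
\end{lemma}

\begin{proof}
Put $a:=e^{2r}\tanh\frac{t\beta}2$ and $b:=e^{2r}\tanh\frac\beta2$.

By Mehler's formula, the diagonal of the kernel of $e^{-\kappa H}$ is
proportional to $\exp(-x^2\tanh\frac\kappa2)$. By Cauchy--Schwarz,
every $\psi\in\ran e^{-\kappa H/2}$ therefore satisfies
$|\psi(x)|\le C\exp(-\frac12x^2\tanh\frac\kappa2)$. A vector $\psi$ in
the intersection has $\psi\in\ran\omega_0^{t/2}$ and
$\widehat\psi\in\ran\omega_0^{1/2}$. It thus satisfies Hardy's
hypotheses with $a$ and $b$.

Next consider $g_\gamma(x)=e^{-\gamma x^2/2}$ for $\gamma>0$. Its odd
Hermite coefficients vanish, and the even ones satisfy
\[
 |c_{2n}|^2\propto\binom{2n}{n}4^{-n}
 \Big(\frac{1-\gamma}{1+\gamma}\Big)^{2n}.
\]
Since $\binom{2n}{n}4^{-n}\sim(\pi n)^{-1/2}$, the series
$\sum_ne^{2n\kappa}|c_{2n}|^2$ converges exactly when
$\tanh\frac\kappa2<\gamma<\coth\frac\kappa2$. Consequently,
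\[
 g_\gamma\in\ran\omega_0^{t/2}\iff a<\gamma<e^{4r}/a,\qquad
 g_\gamma\in\ran\omega_1^{1/2}\iff e^{-4r}b<\gamma<1/b .
\]
The first interval contains $e^{2r}$ and the second contains $e^{-2r}$.
So they meet if $ab<1$. If $ab\ge1$, Hardy's theorem leaves at most the
multiples of $g_a$, and $g_a\notin\ran\omega_0^{t/2}$. The last
assertion follows by Fourier transformation.
\end{proof}

\begin{theorem}[Strict hierarchy of $t$-QMCs]\label{thm:gauss}
Fix $t_c\in(0,1]$ and $\beta>0$, and define $r>0$ by
$e^{4r}\tanh\frac\beta2\tanh\frac{t_c\beta}2=1$. Let
$\alpha_0\ne\alpha_1$ be invertible qubit states. For $t\in[0,1]$, the
faithful state
\[
 \rho_{ABC}=\tfrac12\sum_{c=0,1}\alpha_c\otimes\omega_c\otimes\proj c
\]
is a $t$-QMC if and only if $t\ge t_c$.
\end{theorem}

\begin{proof}
Write $\rho=\rho_{ABC}$, $\sigma=\rho_{AB}\otimes\pi_C$ and
$\Phi=\Tr_A$. In the block decomposition indexed by $c$,
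\[
 \sigma=\tfrac12\rho+\tfrac14\big[(\alpha_1\otimes\omega_1)
 \oplus(\alpha_0\otimes\omega_0)\big],\qquad
 \sigma'=\tfrac12\rho'+\tfrac14(\omega_1\oplus\omega_0),
\]
where $\rho'=\frac12(\omega_0\oplus\omega_1)$.

Let $t\ge t_c$. Lemma~\ref{lem:hardy} and
Proposition~\ref{prop:special} give $\sigma_t'=\rho'/2$. Since
$\rho\le2\sigma$, Propositions~\ref{prop:dpi}
and~\ref{prop:regular}(iii) give
\[
 \frac s{2+s}\le h_t(s;\rho,\sigma)\le h_t(s;\rho',\sigma')
 =\frac s{2+s}.
\]
So $\rho$ is a $t$-QMC.

Let $0<t<t_c$. By Lemma~\ref{lem:hardy}, the regular part $\nu$ of
$\omega_1$ with respect to $\omega_0$ is nonzero. The subspaces in
Proposition~\ref{prop:special}(ii) split over the blocks. Tensoring
with the invertible matrices $\alpha_c$ only tensors these subspaces
with $\cH_A$. Hence the $c=0$ blocks of $\sigma_t$ and $\sigma_t'$ are
\[
 \tfrac14(\alpha_0\otimes\omega_0+\alpha_1\otimes\nu)
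 \qquad\text{and}\qquad \tfrac14(\omega_0+\nu).
\]
By \eqref{eq:petz}, $\cP_{\rho,\Phi}$ acts on block $c$ as
$X\mapsto\alpha_c\otimes X$. Since $\alpha_0\ne\alpha_1$, condition
(ii) of Theorem~\ref{thm:equality} fails. The case $t=0$ follows from
nesting.
\end{proof}

\begin{remark}[The other two orientations]
In Theorem~\ref{thm:gauss} one has $\rho_C=\pi_C$, so the two-sided
quantity of \cite{CC} has the same threshold. The reverse quantity uses
the pair $(\rho_{AB}\otimes\pi_C,\rho_{ABC})$. Its second entry is
dominated by a multiple of the first, and so equals its own regular
part. By Remark~\ref{rem:collapse}, reverse equality at $t<1$
characterizes the QMCs. The three orientations, which have a common
zero set for invertible matrices, therefore no longer agree.
\end{remark}

\subsection{Generic states}

\begin{proposition}[Generic states are $t$-QMCs]\label{prop:generic}
Let $\dim\cH_B=\infty$. The faithful states that are $t$-QMCs for every
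$t>0$ contain a dense $G_\delta$ subset of the state space, in trace
norm.
\end{proposition}

\begin{proof}
We keep the notation $\rho,\sigma,\Phi$ of the previous proof. One
always has
\[
 \frac s{d^2+s}\le h_t(s;\rho,\sigma)\le h_t(s;\rho',\sigma').
\]
Let $\mathcal S$ be the set of states for which the outer terms agree
for all rational $s>0$ and $t\in(0,1)$. It is a $G_\delta$ set by upper
semicontinuity. By continuity in $s$ and nesting, its elements are
$t$-QMCs for all $t>0$. The faithful states form a dense $G_\delta$
set, so it remains to show that $\mathcal S$ is dense.

Any state can be approximated by finite sums $\sum_k\proj{\psi_k}$,
where $\psi_k=\sum_{a,c}|a\rangle\otimes b_{kac}\otimes|c\rangle$ has
finitely many terms. Since $\dim\cH_B=\infty$, a small perturbation
makes the vectors $b_{kac}$ linearly independent. Then
$X|k,a,c\rangle:=b_{kac}$ is injective, and so is $Y:=X\otimes1_C$. Let
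$P$ be the projection that acts trivially on the labels $k,a$ and
projects the label $c$ and the system $C$ onto their maximally
entangled vector. Then
\[
 \rho'=d\,YPY^*,\qquad
 \sigma'=d^{-1}YY^*=d^{-2}\rho'+d^{-1}Y(1-P)Y^* .
\]
The range of the last term meets $\ran\rho'$ only in $0$. By
Proposition~\ref{prop:special}, $\sigma_t'=d^{-2}\rho'$. Hence
$h_t(s;\rho',\sigma')=s/(d^2+s)$, and the state lies in $\mathcal S$.
\end{proof}

\section{Quantitative reconstruction estimates}

Fix $0<t<1$ and put $p:=1/(1-t)$. We assume
$D^t(\rho\Vert\sigma)<\infty$ and write
$\delta_t:=D^t(\rho\Vert\sigma)-D^t(\rho'\Vert\sigma')$.

The sandwiched R\'enyi divergence $\widetilde D_p(\sigma\Vert\rho)$ is
finite exactly when
\begin{equation}\label{eq:tau}
 \sigma=\rho^{t/2}\tau^{1-t}\rho^{t/2}
 \quad\text{for some }\tau\in L^1(e\M e)_+,
 \qquad\text{and then}\qquad
 \widetilde D_p(\sigma\Vert\rho)=\frac{\log\tr\tau}{p-1}.
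\end{equation}
It satisfies the DPI \cite{Jen}. For matrices, the normalized $\tau$
appears in the sandwiched representation of $D^t$ in
\cite[Section~4.4]{CC}.

The root fidelity $F(\sigma,\omega)=\|\sigma^{1/2}\omega^{1/2}\|_1$ is
concave and non-decreasing in $\omega$. It satisfies
$F(\xi\xi^*,\chi\chi^*)\ge|\langle\xi,\chi\rangle|$ for
$\xi,\chi\in L^2(\M)$.

\subsection{A dimension-free recovery bound}

On $L^1(e'\N e')$ define the rotated Petz maps
$\cP^u(\omega):=\rho^{iu}\cP_{\rho,\Phi}(\rho'^{-iu}\omega\rho'^{iu})\rho^{-iu}$,
and let
\begin{equation}
 \cR^t_{\rho,\Phi}:=\int_{\mathbb R}\cP^u\,\beta_t(u)\,\mathrm du,
 \qquad
 \beta_t(u):=\frac{\sin\pi t}{(1-t)(\cosh2\pi u-\cos\pi t)}.
\end{equation}
The function $(1-t)\beta_t$ is the Poisson kernel of the strip
$0<\re z<\frac12$ from the point $\theta$ to the line
$\frac12+i\mathbb R$. It has mass $2\theta=1-t$. Thus
$\cR^t_{\rho,\Phi}$ is a channel, and it sends $\rho'$ to $\rho$.

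We first approximate the square root by the functions
$k_s(\ell):=s\ell/(1+s\ell)$.

\begin{lemma}[Scalar approximation]\label{lem:scalar}
For each $r>1$ there are $w\in(L^1\cap L^2)(\mathrm ds/s)$ and
$c<\infty$ such that
\[
 \Big|\sqrt\ell-\int_0^\infty k_s(\ell)\,w(s)\frac{\mathrm ds}s\Big|
 \le c\,\ell^{r/2},\qquad \ell\ge0 .
\]
For $r\le2$, the constant
$c_r:=\frac12(\|w\|_{L^2(\mathrm ds/s)}+2c)^2$ can be taken below $3$.
\end{lemma}

\begin{proof}
One has
$\sqrt\ell=\pi^{-1}\int_0^\infty k_s(\ell)s^{-1/2}\,\mathrm ds/s$. Take
$w(s)=\pi^{-1}s^{-1/2}$ for $s\ge1$, and $w=0$ otherwise. Its
$L^2$-norm is $1/\pi$, and the error is
\[
 \tfrac2\pi\sqrt\ell\arctan\sqrt\ell\le\min\{\ell,\sqrt\ell\}.
\]
This settles $r\le2$ with $c=1$.

The error is analytic near $\ell=0$ and vanishes there. Also
$k_s(\ell)=\sum_{j\ge1}(-1)^{j-1}s^j\ell^j$, and the powers $s^j$ are
linearly independent on $[1,2]$. For $r>2$ we can therefore add to $w$
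a polynomial supported on $[1,2]$ that cancels the Taylor coefficients
of the error of order below $r/2$. The new error is $O(\ell^{r/2})$ at
zero and $O(\sqrt\ell)$ at infinity.
\end{proof}

\begin{theorem}[Approximate recovery]\label{thm:recovery}
If $\widetilde D_p(\sigma\Vert\rho)<\infty$, then
\begin{equation}\label{eq:recovery}
 1-F\big(\sigma,\cR^t_{\rho,\Phi}(\sigma')\big)
 \le\frac{c_p}{1-t}
 \Big(e^{\widetilde D_p(\sigma\Vert\rho)}\delta_t\Big)^t .
\end{equation}
If $\M$ and $\N$ are matrix algebras and the eigenvalues of $\rho$ and
$\rho'$ are at least $\lambda>0$, then for every $r>1$,
\begin{equation}\label{eq:recovery-matrix}
 1-F\big(\sigma,\cR^t_{\rho,\Phi}(\sigma')\big)
 \le\frac{c_r}{1-t}\Big(\frac{\delta_t}{\lambda}\Big)^{1-1/r}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\supp\sigma\le e$, we may compress and assume that $\rho$ and
$\rho'$ are faithful. We proceed in three steps.

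\smallskip\noindent\underline{\textbf{Step 1.}}\enspace
We identify $\zeta_s$. Take $\tau$ from \eqref{eq:tau} and put
$B:=J\Delta_{\tau,\rho}^{1-t}J$, where $J\xi=\xi^*$. By (H4),
$\rho^{1/2}\M$ is a core for $B^{1/2}$, and
$B^{1/2}(\rho^{1/2}x)=\rho^{t/2}x\tau^\theta$.

The map $v\mapsto(\rho^\theta v,v\tau^\theta)$ is continuous from
$L^{2/t}(\M)$ to $L^2\oplus L^2$. Both $\rho^{t/2}\M$ and
$\M\rho^{t/2}$ are dense in $L^{2/t}(\M)$, so their images have the
same closure, namely the graph of $B^{1/2}$. Thus
$\rho^\theta\M\rho^{t/2}$ is a core as well, and
\[
 \|B^{1/2}(\rho^\theta x\rho^{t/2})\|
 =\|x\rho^{t/2}\tau^\theta\|=\|x\sigma^{1/2}\| .
\]
So \eqref{eq:h} amounts to minimizing
$\|\rho^{1/2}-\chi\|^2+s\|B^{1/2}\chi\|^2$ over the domain of
$B^{1/2}$. The minimizer is $(1+sB)^{-1}\rho^{1/2}$, and hence
$\zeta_s=k_s(B)\rho^{1/2}$. Moreover,
\[
 \xi:=B^{1/2}\rho^{1/2}=\rho^{t/2}\tau^\theta
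 \quad\text{satisfies}\quad \xi\xi^*=\sigma,
 \qquad\text{and}\qquad \|B^{p/2}\rho^{1/2}\|^2=\tr\tau .
\]
By the DPI for $\widetilde D_p$, the same holds at the output with
$\tr\tau'\le\tr\tau$. We obtain
\begin{equation}\label{eq:moment}
 \|B^{r/2}\rho^{1/2}\|^2\le K^{r-1},\qquad
 \|B'^{r/2}\rho'^{1/2}\|^2\le K^{r-1},
\end{equation}
with $r=p$ and $K=e^{\widetilde D_p(\sigma\Vert\rho)}$.

For matrices, $B=L_{\rho^{t-1}}R_{\rho^{-t/2}\sigma\rho^{-t/2}}$ has
norm at most $1/\lambda$, and so has $B'$. Since $\|\xi\|=\|\xi'\|=1$,
\eqref{eq:moment} then holds for every $r>1$ with $K=1/\lambda$.

\smallskip\noindent\underline{\textbf{Step 2.}}\enspace
We bound $E_\theta(\xi,\xi')$. For a scalar function $\phi$, set
\[
 [\phi]:=E_\theta\big(\phi(B)\rho^{1/2},
 \phi(B')\rho'^{1/2}\big)^{1/2}.
\]
This is a seminorm, and it is at most the sum of the norms of the two
vectors. Integrating \eqref{eq:remainder} gives
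$\int_0^\infty[k_s]^2\,\mathrm ds/s\le\delta_t$.

For $a>0$, apply Lemma~\ref{lem:scalar} to $a\ell$ and divide by
$\sqrt a$. Since $k_s(a\ell)=k_{as}(\ell)$, Cauchy--Schwarz and
\eqref{eq:moment} give
\[
 [\sqrt{\,\cdot\,}\,]
 \le\|w\|_{L^2(\mathrm ds/s)}\sqrt{\delta_t/a}+2c\,(aK)^{(r-1)/2}.
\]
We choose $aK=(K\delta_t)^{1/r}$, or let $a\downarrow0$ if
$\delta_t=0$. This yields
\begin{equation}\label{eq:step2}
 \tfrac12E_\theta(\xi,\xi')\le c_r(K\delta_t)^{1-1/r}.
\end{equation}

\smallskip\noindent\underline{\textbf{Step 3.}}\enspace
We pass to the line $\re z=\frac12$. For $\chi'=\rho'^{1/2}y$, the
Kadison--Schwarz inequality gives
\[
 \cP_{\rho,\Phi}(\chi'\chi'^*)=\rho^{1/2}\Phi^*(yy^*)\rho^{1/2}
 \ge(W_{1/2}\chi')(W_{1/2}\chi')^* .
\]
By continuity this holds for all $\chi'\in L^2(\N)$. By \eqref{eq:W},
$W_{1/2+iu}\chi'=\rho^{iu}W_{1/2}(\rho'^{-iu}\chi'\rho'^{iu})\rho^{-iu}$.
Therefore $\cP^u(\sigma')\ge(W_{1/2+iu}\xi')(W_{1/2+iu}\xi')^*$, and
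\[
 1-F(\sigma,\cP^u(\sigma'))
 \le1-\re\langle\xi,W_{1/2+iu}\xi'\rangle
 =\tfrac12E_{1/2+iu}(\xi,\xi').
\]
The function $z\mapsto E_z(\xi,\xi')$ is nonnegative, bounded, harmonic
and continuous up to the boundary. Dropping the line $\re z=0$ from its
Poisson representation gives
\[
 (1-t)\int_{\mathbb R}E_{1/2+iu}(\xi,\xi')\,\beta_t(u)\,\mathrm du
 \le E_\theta(\xi,\xi').
\]
Concavity of $F$ and \eqref{eq:step2} prove both claims, since
$1-1/p=t$.
\end{proof}

\subsection{The ordinary Petz map}

We now derive the explicit form of the nonconstructive remainder in
\cite[Section~6]{CC}.

\begin{corollary}[Explicit Petz remainder]\label{cor:petz}
Let $\rho,\sigma$ be density matrices with $\rho\le L\sigma$. Suppose
that the eigenvalues of $\rho$ and $\Phi(\rho)$ are at least
$\lambda>0$. For $0<t<1$,
\[
 \delta_t\ge\frac{(1-t)^2\lambda}{2304\,L^8}\,
 \big\|\rho-\cP_{\sigma,\Phi}(\Phi(\rho))\big\|_1^8 .
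\]
The power $8$ can be replaced by any number above $4$, with a constant
that depends only on that number and on $t,\lambda,L$.
\end{corollary}

\begin{proof}
Put $\tilde\sigma:=\cR^t_{\rho,\Phi}(\sigma')$ and
$F:=F(\sigma,\tilde\sigma)$. Since $\tilde\sigma\ge\rho/L$, this state
is invertible. Let $\|X\|_\sigma:=\|\sigma^{-1/4}X\sigma^{-1/4}\|$,
which dominates $\|X\|_1$ by H\"older's inequality. Channels contract
these norms, and the adjoint of $\Phi$ is $\cP_{\sigma,\Phi}$; this is
\eqref{eq:two-maps} at parameter $\frac12$ with $\sigma$ in place of
$\rho$. As in \cite{GLMR}, it follows that
\[
 \|\rho-\cP_{\sigma,\Phi}(\rho')\|_1^2
 \le\|\rho\|_\sigma^2-\|\rho'\|_{\sigma'}^2
 \le\|\rho\|_\sigma^2-\|\rho\|_{\tilde\sigma}^2 .
\]
Let $x:=\sigma^{-1/2}\rho\sigma^{-1/2}$, so that $\|x\|_\infty\le L$.
For every invertible state $\omega$, completing the square gives
$\|\rho\|_\omega^2\ge2\Tr(\rho x)-\Tr(x\omega^{1/2}x\omega^{1/2})$,
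with equality at $\omega=\sigma$. Hence the last difference is at most
$2L^2\|\sigma^{1/2}-\tilde\sigma^{1/2}\|$.

H\"older's inequality gives
$F^2\le\Tr(\sigma^{1/2}\tilde\sigma^{1/2})$, so
$\|\sigma^{1/2}-\tilde\sigma^{1/2}\|^2\le4(1-F)$. Altogether,
\[
 \|\rho-\cP_{\sigma,\Phi}(\rho')\|_1^4\le16L^4(1-F).
\]
Now apply \eqref{eq:recovery-matrix}. The choice $r=2$ gives the
displayed bound, and a general $r>1$ gives the power $4r/(r-1)$.
\end{proof}

For an invertible $\rho_{ABC}$, the choice
$\sigma=\rho_{AB}\otimes\rho_C$ and $\Phi=\Tr_A$ bounds the two-sided
conditional mutual information from below by a quantity that vanishes
exactly on QMCs. Such an estimate is asked for in
\cite[Section~12.1, Problem~4]{CC}.

\subsection{Optimality}

\begin{proposition}[Sharpness of the exponent and the R\'enyi order]
\label{prop:sharp}
Let $0<t<1$.
\begin{enumerate}
\item No recovery channel that depends only on $\rho$ and $\Phi$
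satisfies \eqref{eq:intro-recovery} with an exponent larger than $t$,
whatever the constant. This holds already for commuting invertible
states in dimension four.
\item Let $1<\gamma<p$. There are finite-dimensional triples
$(\rho_n,\sigma_n,\Phi_n)$ with invertible states such that
$\rho_n\le2\sigma_n$,
$\sup_n\widetilde D_\gamma(\sigma_n\Vert\rho_n)<\infty$ and
$\delta_t\to0$, while
\[
 \inf_n\ \inf_{\cR}\Big(\|\rho_n-\cR(\rho_n')\|_1
 +\|\sigma_n-\cR(\sigma_n')\|_1\Big)>0,
\]
where $\cR$ ranges over all channels.
\end{enumerate}
In particular, no state-independent recovery bound holds for $D^t$.
\end{proposition}

\begin{proof}
(i) Take two bits, and let $\Phi$ discard the first. For small
$\varepsilon>0$ put $m=\varepsilon^t$ and
\[
 \rho=(\tfrac12,\tfrac12)\otimes(1-\varepsilon,\varepsilon),\qquad
 \sigma_\pm=(\tfrac12,\tfrac12)\otimes(1-m,0)
 +(\tfrac12\pm\tfrac14,\tfrac12\mp\tfrac14)\otimes(0,m).
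\]
For both signs, $\delta_t=\frac\varepsilon2\log\frac43$. Also
$\widetilde D_p(\sigma_\pm\Vert\rho)$ stays bounded as
$\varepsilon\downarrow0$, because $m^p\varepsilon^{1-p}=1$.

The states $\sigma_\pm$ have the same output, and
$1-F(\sigma_+,\sigma_-)=(1-\frac{\sqrt3}2)m$. Since $\sqrt{1-F}$ is a
metric, one of them is recovered with
$1-F\ge\frac14(1-\frac{\sqrt3}2)\varepsilon^t$.

(ii) Take Example~\ref{ex:threshold} with equality set $[t,1]$. For
$a:=1-1/\gamma<t$ we have $v\in\ran\omega^{a/2}$. Hence
$\sigma=\rho^{a/2}S\rho^{a/2}$, where $S$ is the sum of
$\frac12\rho^{1/\gamma}$ and a rank-one operator. So
$\widetilde D_\gamma(\sigma\Vert\rho)<\infty$.

Let $P_n$ project onto the first $n$ basis vectors of $\ell^2$, and
apply the channel
\[
 X\longmapsto P_nXP_n+\Tr[(1-P_n)X]\,\proj1
\]
to the factor $\ell^2$. It commutes with $\Phi$ and produces invertible
states on $\mathbb C^2\otimes P_n\ell^2$. Their divergences
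$\widetilde D_\gamma$ are bounded by the DPI. Their deficits tend to
zero by Proposition~\ref{prop:dpi}(iii). For any channel $\cR$, the sum
of the two recovery errors is at least
$\|\rho_n-\sigma_n\|_1-\|\rho_n'-\sigma_n'\|_1$. This tends to the
positive gap in \eqref{eq:gap}, so it suffices to discard finitely many
$n$.
\end{proof}

\section{Discussion and outlook}

Two separate effects govern equality along the geodesic. The minimum
principle in the strip produces Petz recovery at every interior
parameter. The Lebesgue decomposition decides how much of $\sigma$ is
recovered. For faithful states on a finite algebra the second effect is
absent, which leaves the dichotomy of \cite{CC}. On every other
$\sigma$-finite algebra it separates all values of $t$. It also leaves
a quantitative trace on matrices, where it fixes the R\'enyi order
$1/(1-t)$ in the recovery bound.

\subsection{Open problems}

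\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=*]
\item \textbf{Other additive relative entropies.}
Do the relative entropies classified in \cite{Roy} have regular parts
that determine their equality cases in infinite dimension?

\item \textbf{Lattice systems.}
The threshold in Theorem~\ref{thm:gauss} comes from an unbounded
Hamiltonian. We do not know whether a Gibbs state of a bounded
finite-range interaction can have a threshold in $(0,1)$.

\item \textbf{The exponent under spectral bounds.}
Estimate \eqref{eq:recovery-matrix} reaches every exponent below one.
We do not know whether exponent one holds with a constant of order
$1/\lambda$, and we do not claim that the powers in
Corollary~\ref{cor:petz} are optimal.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ando} T.~Ando. Lebesgue-type decomposition of positive
operators. \emph{Acta Sci. Math. (Szeged)}, 38:253--260, 1976.

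\bibitem{BCCJ} A.~Bluhm, \'A.~Capel, P.~Costa Rico, and
A.~Jen\v cov\'a. Belavkin--Staszewski quantum Markov chains.
arXiv:2501.09708.

\bibitem{CC} \'A.~Capel and P.~Costa Rico. Geodesic quantum
$f$-divergences. arXiv:2608.15833.

\bibitem{CV} E.~A. Carlen and A.~Vershynina. Recovery map stability for
the data processing inequality. \emph{J. Phys. A}, 53:035204, 2020.

\bibitem{FHSW} T.~Faulkner, S.~Hollands, B.~Swingle, and Y.~Wang.
Approximate recovery and relative entropy I: general von Neumann
subalgebras. \emph{Comm. Math. Phys.}, 389:349--397, 2022.

\bibitem{GLMR} L.~Gao, H.~Li, I.~Marvian, and C.~Rouz\'e. Sufficient
statistic and recoverability via quantum Fisher information metrics.
arXiv:2302.02341.

\bibitem{Hardy} G.~H. Hardy. A theorem concerning Fourier transforms.
\emph{J. London Math. Soc.}, 8:227--231, 1933.

\bibitem{HiaiMax} F.~Hiai. Quantum $f$-divergences in von Neumann
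algebras II. Maximal $f$-divergences. arXiv:1807.03118.

\bibitem{HiaiBook} F.~Hiai. \emph{Quantum $f$-Divergences in von
Neumann Algebras: Reversibility of Quantum Operations}. Springer, 2021.

\bibitem{HK} F.~Hiai and H.~Kosaki. Connections of unbounded operators
and some related topics: von Neumann algebra case. arXiv:2101.01176.

\bibitem{HM} F.~Hiai and M.~Mosonyi. Different quantum $f$-divergences
and the reversibility of quantum operations. \emph{Rev. Math. Phys.},
29:1750023, 2017.

\bibitem{Jen} A.~Jen\v cov\'a. R\'enyi relative entropies and
noncommutative $L_p$-spaces. \emph{Ann. Henri Poincar\'e},
19:2513--2542, 2018.

\bibitem{JP} A.~Jen\v cov\'a and D.~Petz. Sufficiency in quantum
statistical inference. \emph{Comm. Math. Phys.}, 263:259--276, 2006.

\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and
A.~Winter. Universal recovery maps and approximate sufficiency of
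quantum relative entropy. \emph{Ann. Henri Poincar\'e}, 19:2955--2978,
2018.

\bibitem{KosLeb} H.~Kosaki. Lebesgue decomposition of states on a von
Neumann algebra. \emph{Amer. J. Math.}, 107:697--735, 1985.

\bibitem{KosVar} H.~Kosaki. Relative entropy of states: a variational
expression. \emph{J. Operator Theory}, 16:335--348, 1986.

\bibitem{KL} S.~Kullback and R.~A. Leibler. On information and
sufficiency. \emph{Ann. Math. Statist.}, 22:79--86, 1951.

\bibitem{MBV} M.~Mosonyi, G.~Bunth, and P.~Vrana. Geometric relative
entropies and barycentric R\'enyi divergences. arXiv:2207.14282.

\bibitem{Petz} D.~Petz. Sufficiency of channels over von Neumann
algebras. \emph{Quart. J. Math. Oxford}, 39:97--108, 1988.

\bibitem{PW} W.~Pusz and S.~L. Woronowicz. Functional calculus for
sesquilinear forms and the purification map. \emph{Rep. Math. Phys.},
8:159--170, 1975.

\bibitem{Roy} P.~Roy. Characterization of additive quantum R\'enyi
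divergences. arXiv:2612.50025.

\bibitem{Simon} B.~Simon. A canonical decomposition for quadratic forms
with applications to monotone convergence theorems. \emph{J. Funct.
Anal.}, 28:377--385, 1978.

\bibitem{Terp} M.~Terp. \emph{$L^p$ Spaces Associated with von Neumann
Algebras}. Notes, University of Copenhagen, 1981.

\bibitem{Uhl} A.~Uhlmann. Relative entropy and the
Wigner--Yanase--Dyson--Lieb concavity in an interpolation theory.
\emph{Comm. Math. Phys.}, 54:21--32, 1977.

\end{thebibliography}

\end{document}
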